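# How Much Extra Energy Does Linear Formation Control Need under Hard Constraints on Energy and Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the formation problem of Jia, Chen, Xiang, Lan and Feng, in which each of $N$ double integrators pays from its own battery for its input and for its velocity mismatch with its neighbors. The question is by what factor the batteries must be enlarged so that one linear control law serves every initial state from which exact formation is feasible. For equal batteries and a normalized termination time of at least one, the worst-case factor is $\Theta(N^{1/4})$. For batteries with a polynomially bounded ratio and a normalized termination time of at least $N^{1/3}$, it is $N^{1/3}$ up to logarithmic factors. The lower bounds hold on trees and cover all linear laws, including centralized, dynamic and time-varying ones. For Laplacian feedback with a common gain, the $N^{1/3}$ bound persists when the gain is tuned to the initial state. The upper bounds are attained by centralized linear laws, in any fixed spatial dimension.

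## 1 Introduction

The subject of this paper is the gap between the formation tasks that are feasible under energy and time constraints and those that linear control can accomplish. Jia et al. [1] introduced a model in which every agent has its own energy budget, drained by its input and by the resistance due to velocity mismatch. They proposed a distributed LQR-based law, together with sufficient conditions on the budgets and the termination time. It is natural to ask whether better gains, a sharper analysis or a richer linear controller could bring such conditions close to necessary ones.

Earlier work on linear-quadratic and minimum-energy consensus [2–4] minimizes a single network-wide cost. The centralized optimum is then linear, and the difficulty lies in the communication constraint. With one hard constraint per agent, linearity itself turns out to be a limitation. Nonlinear laws are known to outperform linear ones in $L_1$ control [5], and affine policies can lose a polynomial factor in two-stage robust optimization [6]. Those results concern different constraints and do not determine the loss here. Minimizing the sum of the normalized energies shows that the loss is at most $N$. To the author's knowledge, no sharper estimate was available.

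Three results are established, under the conditions on the termination time given in Theorem 1.

1. Every linear law needs batteries enlarged by a factor of order $N^{1/3}$ on a tree with two battery sizes. It needs order $N^{1/4}$ on a star with equal batteries, and order $\sqrt\Delta$ on certain $\Delta$-regular graphs. A single initial state forces the $N^{1/3}$ loss on all laws of the form used in [1].
2. On every connected graph of maximum degree $\Delta$, some centralized linear law achieves $\min\{N^{1/3},\sqrt\Delta\}$, up to logarithms of $N$ and of the battery ratio.
3. For equal batteries, some centralized linear law achieves $O(N^{1/4})$ on every connected graph.

The upper bounds use several existing ideas: the trace method of interpolation theory [7], partitions of unity as in linear Lipschitz extension [8], the intrinsic graph metric of [9], and the localization of electrical flows [10]. Combining localization with a minimax over weights is borrowed from oblivious routing [11]. The step specific to the present problem is a reweighting of the network (Lemma 4), which reduces the exponent from $1/2$ to $1/3$. No theorem of [1] is used.

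Section 2 formulates the problem. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 gives examples in which the loss disappears, and Section 6 concludes.

## 2 Preliminaries and problem statement

### 2.1 Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the norm of $L^2[0,T]$ is written $\|\cdot\|_2$. The all-ones vector is $\mathbf 1$. For a vector or matrix $M$, $|M|$ is its entrywise absolute value. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.2 Graph theory

**Assumption 1.** The graph $\mathcal G$ is simple, undirected and connected, with $N\ge2$ nodes.

This assumption holds throughout. Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\Delta$ be the maximum degree. For $g=(g_1,\dots,g_N)$, put
$$\Gamma_i(g)=\sum_{j\in\mathcal N_i}\|g_i-g_j\|^2 .$$

**Lemma 1** ([10, Theorem 1.5]). *Let a connected graph on $M$ nodes have signed edge-node incidence matrix $B$ and positive diagonal weight matrix $W$. Let $\Pi$ be the orthogonal projection onto the range of $W^{1/2}B$. Then $\|\,|\Pi|\,\|\le C\ln^2M$.*

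Parallel edges may be allowed. Indeed, orienting them alike and merging them gives $\Pi=U\Pi'U^T$, where $U$ is entrywise nonnegative with orthonormal columns.

### 2.3 Problem statement

Let $p_i\in\mathbb R^n$ be the position of agent $i$ minus its desired position, and let $x_i=(p_i,v_i)$. As in [1], the dynamics and the energy consumed up to the termination time $T$ are
$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad J_i(v)=\int_0^T\Big(\|\dot v_i\|^2+\frac\beta2\,\Gamma_i(v)\Big)dt, \tag{1}$$
where $\beta>0$. Agent $i$ has initial energy $E_i>0$, and the battery ratio is $\kappa=\max_iE_i/\min_iE_i$. The formation is *reached* if $x_1(T)=\dots=x_N(T)$.

An initial state is *feasible* if some square-integrable input reaches the formation with $J_i\le E_i$ for all $i$. A *linear law* is any linear map from $x(0)$ to the input on $[0,T]$. It may depend on $\mathcal G$, $\beta$, $T$ and all the $E_i$. Every well-posed linear feedback defines such a map, whether it is distributed or centralized, static or dynamic, constant or time-varying.

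**Problem 1.** Determine the infimum $\gamma^*$ of all $\gamma\ge1$ for which some linear law, from every feasible initial state, reaches the formation with
$$J_i\le\gamma E_i,\qquad i=1,\dots,N. \tag{2}$$

Call $\tau=T\sqrt{\beta/2}$ the *normalized termination time*. Multiplying time and positions by $\sqrt{\beta/2}$ changes all $J_i$ by one common factor. By homogeneity, a common factor in the $E_i$ does not affect $\gamma^*$. All proofs therefore take $\beta=2$ and $T=\tau$.

## 3 Energy limitations of linear formation control

This section exploits a conflict between two kinds of initial error. A large error at few agents must be removed slowly, to save input energy. Small errors at many agents must be removed quickly, because their resistance accumulates at a common neighbor. By superposition, a linear law cannot do both.

**Lemma 2.** *If $\|z(0)\|=1$, $\|\dot z\|_2^2\le A$ and $AT\ge1$, then $\|z\|_2^2\ge1/(6A)$.*

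*Proof.* The Cauchy–Schwarz inequality gives $\|z(t)\|\ge1-\sqrt{At}$. Square and integrate over $[0,1/A]$. ∎

**Theorem 1.** *Let $\tau\ge1$.*

1. *Let $m\ge2$ be an integer with $2m+1\le N$ and $m^{1/3}\le\tau$. There is a tree on $N$ nodes with two battery sizes and $\kappa=m^{2/3}$ for which $\gamma^*\ge m^{1/3}/85$.*
2. *For the star with equal batteries, $\gamma^*\ge(N-1)^{1/4}/25$.*
3. *For each prime power $q$, there is a regular graph with $\Delta=q+1$, $N=2(q^2+q+1)$ and $\kappa=4\Delta$ for which $\gamma^*\ge\sqrt\Delta/49$.*

*The bounds remain valid if the linear law is only required to satisfy (2). In particular, they hold for every steady-state error tolerance.*

*Proof.* All initial states below have $p(0)=0$, and their velocities are multiples of a fixed unit vector. For $0<h\le T$, let
$$\phi_h(t)=(1-t/h)(1-3t/h)\quad (t\le h),\qquad \phi_h(t)=0\quad(t>h).$$
Then
$$\phi_h(0)=1,\qquad\int_0^T\phi_h\,dt=0,\qquad\|\dot\phi_h\|_2^2=\frac4h,\qquad\|\phi_h\|_2^2=\frac{2h}{15}.$$
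Hence velocities that are linear combinations of such profiles reach the formation. Agents for which no profile is specified stay at rest.

Fix a linear law satisfying (2) on all feasible states, with $\gamma\ge1$. In each part, $V^j$ denotes its velocity response to a state $\xi_j$. Since $J_i$ is a quadratic form,
$$\text{the average of }J_i\Big(\sum_j\pm V^j\Big)\text{ over all signs equals }\sum_jJ_i(V^j). \tag{3}$$

1) Put $\rho=m^{1/3}$. Attach $m$ legs to a center $c$, each consisting of a middle agent followed by a tip. Attach any remaining agents directly to $c$. The tips have energy $5$ and all other agents have energy $5\rho^2$. In the state $\xi_j$, both agents of leg $j$ have velocity $1$ and all others have velocity $0$.

The state $\sqrt\rho\,\xi_j$ is feasible. If both agents of the leg follow $\sqrt\rho\,\phi_\rho$, then the tip, the middle agent and the center consume $4$, $4+2\rho^2/15$ and $2\rho^2/15$, respectively.

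Every state $\sum_j\pm\xi_j$ is also feasible. If the tips follow $\pm\phi_1$ and the middle agents follow $\pm\phi_{1/\rho}$, the three consumptions are at most $4+8/15$, $4\rho+2/3$ and $2\rho^2/15$.

Let $A=5\gamma/\rho$. By the first family of states, every tip consumes at most $A$ along every $V^j$. By the second family and (3), $\sum_jJ_c(V^j)\le5\gamma\rho^2$. Thus $J_c(V^j)\le A$ for some $j$.

Along this $V^j$, let $z$ be the velocity of tip $j$ minus that of another tip. Then $\|z(0)\|=1$, $\|\dot z\|_2^2\le4A$ and $4AT\ge1$. The two tips are joined by four edges, each incident to one of them or to $c$. Lemma 2 therefore gives
$$\frac1{24A}\le\|z\|_2^2\le4\cdot3A .$$
Hence $A\ge1/17$, that is, $\gamma\ge\rho/85$.

2) Let the star have center $c$ and $m=N-1$ leaves, and let all energies be $5$. In the state $\xi_j$, only leaf $j$ moves, with velocity $1$. This state is feasible with the profile $\phi_1$. The states $m^{-1/4}\sum_j\pm\xi_j$ are feasible with the profiles $\pm m^{-1/4}\phi_{1/\sqrt m}$. In both cases no agent consumes more than $4+2/15$.

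By (3), $J_c(V^j)\le5\gamma/\sqrt m$ for some $j$. The difference $z=V^j_j-V^j_c$ satisfies $\|\dot z\|_2^2\le20\gamma$. Hence
$$\frac1{120\gamma}\le\|z\|_2^2\le\frac{5\gamma}{\sqrt m},$$
which proves the claim.

3) Take the point-line incidence graph of a projective plane of order $q$. Lines have energy $5$ and points have energy $20\Delta$. In the state $\xi_\ell$, only line $\ell$ moves, with velocity $1$.

Let $\ell$ follow $\phi_1$, and let its points follow $\phi_1-\phi_{1/\Delta}$. Then $\ell$ consumes $4+2/15$. Every other line contains exactly one of these points and consumes at most $8/15$. Every point consumes at most $17\Delta$. So $\xi_\ell$ is feasible. The states $\Delta^{-1/4}\sum_\ell\pm\xi_\ell$ are feasible as well, with the lines following $\pm\Delta^{-1/4}\phi_{1/\sqrt\Delta}$.

By (3), $\sum_\ell J_k(V^\ell)\le5\gamma\sqrt\Delta$ for each line $k$. Hence some $V=V^\ell$ satisfies $\sum_kJ_k(V)\le5\gamma\sqrt\Delta$, the sum being over lines. If $k\ne\ell$ meets $\ell$ at the point $a$, then Lemma 2 gives
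$$\frac1{120\gamma}\le\|V_\ell-V_k\|_2^2\le2\|V_\ell-V_a\|_2^2+2J_k(V).$$
There are $q\Delta$ such lines, $q$ through each point of $\ell$. Summing over them yields
$$\frac{q\Delta}{120\gamma}\le10q\gamma+10\gamma\sqrt\Delta\le20q\gamma .$$
Thus $\gamma^2\ge\Delta/2400$. ∎

The design procedure of [1] selects its parameters with knowledge of $x(0)$, so the overall map from $x(0)$ to the input need not be linear. The next result shows that the loss remains.

**Theorem 2.** *Consider the instance of Theorem 1(1), with $m$ even. There is one feasible initial state with the following property. If a feedback*
$$u_i=-K(t)\sum_{j\in\mathcal N_i}(x_i-x_j), \tag{4}$$
*with $K$ bounded and measurable, satisfies (2) from that state for some $\gamma\ge1$, then $\gamma\ge m^{1/3}/25$.*

*Proof.* Take the state $\sum_j\theta_j\xi_j$ with $\theta=(\sqrt\rho,-\sqrt\rho,1,-1,\dots,1,-1)$. Let each leg use the corresponding profiles from the preceding proof. The center then consumes at most $6\rho^2/15$, so the state is feasible.

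The closed loop under (4) is linear and commutes with permutations of the legs. Since $\sum_j\theta_j=0$, the center stays at rest. For the same reason, the middle agent and the tip of leg $j$ have velocities $\theta_jy(t)$ and $\theta_jz(t)$, with $y$ and $z$ independent of $j$.

Let $A=5\gamma/\rho$. The first tip gives $\|\dot z\|_2^2+\|z-y\|_2^2\le A$. The center gives $\|y\|_2^2\le5\gamma\rho^2/m=A$. By Lemma 2, $1/(6A)\le\|z\|_2^2\le4A$, and so $A\ge1/5$. ∎

The finite-horizon and infinite-horizon laws of [1] both have the form (4). Consequently, any valid sufficient condition for these laws overestimates the necessary energy by a factor of order $N^{1/3}$ on some tasks.

## 4 Tightness of the lower bounds

This section constructs linear laws that match the exponents of Theorem 1. They use the whole initial state and are not claimed to be distributed. The agents are numbered so that $E_1\le\dots\le E_N$.

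### 4.1 Reduction to the initial velocities

Let $\mathcal K$ be the set of $f\in\mathbb R^N$ such that, for every $s>0$, some $g^s\in\mathbb R^N$ satisfies
$$(g^s_i-f_i)^2\le sE_i,\qquad\Gamma_i(g^s)\le E_i/s,\qquad i=1,\dots,N. \tag{5}$$
Comparing $f$ with $g^s$ along edges and along paths gives, for all $f\in\mathcal K$ and $s>0$,
$$\Gamma_i(f)\le\Big(\frac2s+8N\kappa s\Big)E_i,\qquad|f_i-f_1|\le\Big(2\sqrt s+N\sqrt{\kappa/s}\Big)\sqrt{E_i}. \tag{6}$$

**Lemma 3.** *Let $\gamma\ge1$. Suppose a linear map assigns to each $f\in\mathbb R^N$ a velocity trajectory $w$ with $w(0)=f$, and that $J_i(w)\le\gamma E_i$ for all $i$ whenever $f\in\mathcal K$. Then $\gamma^*\le Cn\gamma$.*

*Proof.* Each coordinate of a feasible state is feasible in dimension one, so it suffices to treat $n=1$. Let $v^*$ witness the feasibility of $x(0)$, and put $f=v^*(0)$. Extend $v^*$ as a constant beyond $T$, which costs no energy. By the Cauchy–Schwarz inequality, $g^s=s^{-1}\int_0^sv^*dt$ satisfies (5). Thus $f\in\mathcal K$.

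Since $v_i^*(T)=v_1^*(T)$, one has $|f_i-f_1|\le2\sqrt{TE_i}$. Hence $|w_i-w_1|\le4\sqrt{\gamma TE_i}$ on $[0,T]$. The trajectory
$$\tilde w_i=(1-t/T)w_i+(t/T)w_1$$
starts at $f$ and ends at a common velocity. It satisfies $\|\dot{\tilde w}_i\|_2\le6\sqrt{\gamma E_i}$ and $\Gamma_i(\tilde w)\le\Gamma_i(w)$.

The remaining position error is
$$b_i=p_i(0)-p_1(0)+\int_0^T(\tilde w_i-\tilde w_1)\,dt,$$
which is linear in $x(0)$. With $e=\tilde w-v^*$, it equals $\int_0^T(e_i-e_1)dt$. Since $e(0)=0$ and $J_i(e)\le C\gamma E_i$,
$$b_i^2\le C\gamma T^3E_i,\qquad\Gamma_i(b)\le C\gamma TE_i.$$
The trajectory $v=\tilde w-6t(T-t)T^{-3}b$ is linear in $x(0)$ and reaches the formation. The subtracted term has energy $12b_i^2/T^3+6\Gamma_i(b)/(5T)\le C\gamma E_i$. ∎

The trajectories $w$ used below are piecewise linear. They are defined on $[0,\infty)$ and then restricted to $[0,T]$. By convexity, a linear transition from $g$ to $g'$ in time $h$ costs agent $i$ at most
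$$(g_i-g_i')^2/h+h\max\{\Gamma_i(g),\Gamma_i(g')\}. \tag{7}$$

### 4.2 Arbitrary energy levels

In this subsection, $\rho=\min\{N^{1/3},\sqrt\Delta\}$. The vectors $g^s$ in (5) may depend nonlinearly on $f$. The following lemma provides a linear substitute.

**Lemma 4.** *There is $\Lambda\le C\ln^5N$ with the following property. For every $t>0$, some matrix $S_t$ satisfies*
$$\big((S_tf)_i-f_i\big)^2\le\Lambda tE_i,\qquad\Gamma_i(S_tf)\le\Lambda\rho^2E_i/t \tag{8}$$
*for all $f\in\mathcal K$ and all $i$.*

*Proof.* 1) *Averaging over agents.* For matrices $S$ with $S\mathbf1=\mathbf1$, define
$$\psi_i(S)=\sup_{f\in\mathcal K}\left[\frac{((Sf)_i-f_i)^2}{tE_i}+\frac{t\,\Gamma_i(Sf)}{\rho^2E_i}\right].$$
These functions are convex and nonnegative, and they are finite by (6). By the minimax theorem for finitely many convex functions, it suffices to find, for each probability vector $\mu$, a matrix $S$ with $\sum_i\mu_i\psi_i(S)\le C\ln^5N$. Averaging $\mu$ with the uniform vector loses at most a factor $2$. So assume that all $\mu_i>0$.

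2) *Reweighting the network.* For $j\in\mathcal N_i$, put
$$m_{ij}=\sum_{k\in\mathcal N_j,\ k\le i}\mu_k,\qquad q_{ij}=\min\{\rho,1/m_{ij}\},\qquad H=1+\ln\rho .$$
Comparison with an integral gives, for each $j$,
$$\sum_{i\in\mathcal N_j}\mu_iq_{ij}\le\int_0^1\min\{\rho,1/x\}\,dx=H. \tag{9}$$
Define
$$Z_i(g)=\frac1\rho\sum_{j\in\mathcal N_i}q_{ij}(g_i-g_j)^2,\qquad Y_i(g)=\sum_{k<i}\mu_k\Big(\sum_{j\in\mathcal N_i\cap\mathcal N_k}q_{ij}\Big)(g_i-g_k)^2,$$
and $Q=\sum_i\mu_i(Z_i+Y_i)/E_i$. Thus $Z_i$ discounts edges to heavily shared neighbors, while $Y_i$ joins agents that share neighbors. Three properties will be used.

(a) *For every $g$, $\ \Gamma_i(g)\le2Z_i(g)+2Y_i(g)+2\rho E_iQ(g)$.*

The neighbors $j$ with $q_{ij}=\rho$ contribute at most $Z_i(g)$. For any other neighbor $j$, the weights $\mu_kq_{ij}$ with $k\in\mathcal N_j$ and $k\le i$ sum to one. Moreover, $q_{ij}\le q_{kj}$ for these $k$. Hence
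$$(g_i-g_j)^2\le2\sum_{k\in\mathcal N_j,\ k\le i}\mu_k\big[q_{ij}(g_i-g_k)^2+q_{kj}(g_k-g_j)^2\big].$$
The sum over $j$ is at most $2Y_i+2\rho\sum_{k\le i}\mu_kZ_k$. Now use $E_k\le E_i$ for $k\le i$.

(b) *If $g^s$ satisfies (5), then $Q(g^s)\le5H/s$.*

The $Z$ part is at most $1/s$, because $q_{ij}\le\rho$. Writing $g=g^s$, the $Y$ part is at most
$$2\sum_j\ \sum_{i,k\in\mathcal N_j,\ k<i}\mu_i\mu_kq_{ij}\left[\frac{(g_i-g_j)^2}{E_i}+\frac{(g_k-g_j)^2}{E_k}\right].$$
In the first term, sum over $k$ and use $m_{ij}q_{ij}\le1$. In the second, sum over $i$ and use (9). The result is at most $(2+2H)/s$.

(c) *At $g=g^t$, the individual squares in $Q$ have upper bounds that are independent of $f\in\mathcal K$ and sum to at most $3H\rho^2/t$.*

The $Z$ term indexed by $(i,j)$ is at most $\mu_iq_{ij}/(\rho t)$. By (9) and $q_{ij}\le\rho$, these bounds sum to at most $\min\{NH/\rho,\Delta\}/t\le H\rho^2/t$. Next, for $k<i$,
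$$|\mathcal N_i\cap\mathcal N_k|\,(g_i-g_k)^2\le2\Gamma_i(g)+2\Gamma_k(g)\le4E_i/t.$$
So the $Y$ term indexed by $(i,k)$ is at most $4\rho\mu_i\mu_k/t$. These bounds sum to at most $2\rho/t$.

3) *Least squares.* Let $Sf$ be the unique minimizer of
$$\Phi_f(g)=\sum_i\frac{\mu_i(g_i-f_i)^2}{tE_i}+\frac t{\rho^2}Q(g).$$
Then $S$ is linear and $S\mathbf1=\mathbf1$. The minimizer will be compared with $g^s$ at two different scales.

At the scale $s=t/\rho$, (5) and (b) give
$$\Phi_f(Sf)\le\Phi_f(g^{t/\rho})\le6H/\rho,\qquad f\in\mathcal K. \tag{10}$$

For the scale $s=t$, write $\Phi_f(g)=\|r_f(g)\|^2$, with one entry of $r_f(g)$ for each square. Introduce a node $0$ with $g_0=0$, and regard each square as an edge, with $(g_i-f_i)^2$ joining $i$ to $0$. After discarding edges of weight zero, this is a connected weighted multigraph on $N+1$ nodes. Moreover, $r_f(g)=W^{1/2}Bg-a_f$, where $a_f$ does not depend on $g$. Since $Sf$ is the least-squares solution,
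$$r_f(Sf)=(I-\Pi)\,r_f(g^t).$$
By (5) and (c), there is a vector $\omega$, independent of $f$, such that $|r_f(g^t)|\le\omega$ entrywise and $\|\omega\|^2\le1+3H$. Therefore $|r_f(Sf)|\le(I+|\Pi|)\omega$, and Lemma 1 yields
$$\sum_e\ \sup_{f\in\mathcal K}\ r_f(Sf)_e^2\le CH\ln^4N. \tag{11}$$

Finally, (a), (10) and (11) give
$$\sum_i\mu_i\psi_i(S)\le2\sum_e\sup_{f\in\mathcal K}r_f(Sf)_e^2+2\rho\sup_{f\in\mathcal K}\Phi_f(Sf)\le C\ln^5N.\qquad∎$$

**Theorem 3.** *For every graph satisfying Assumption 1, all energy levels and all $\beta,T>0$,*
$$\gamma^*\le Cn\,\min\{N^{1/3},\sqrt\Delta\}\,(\ln N)^5\ln(N\kappa).$$

*Proof.* Assume $\Lambda\ge10$. Let $t_k=2^k(N\kappa)^{-1/2}$, and let $L$ be the least index with $t_L\ge N\sqrt\kappa$. Then $L\le C\ln(N\kappa)$. Put
$$G_0=f,\qquad G_k=S_{t_k}f\quad(0<k<L),\qquad G_L=f_1\mathbf1.$$
For $f\in\mathcal K$, each $G_k$ satisfies the bounds (8) with $t=t_k$. For $k=0$ and $k=L$, this follows from (6).

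Move linearly from $G_{k-1}$ to $G_k$ in time $t_k/\rho$, for $k=1,\dots,L$, and then remain at $G_L$. By (7), each transition costs agent $i$ at most $6\Lambda\rho E_i$. The trajectory is linear in $f$, so Lemma 3 applies with $\gamma=6L\Lambda\rho$. ∎

The sharper localization bound of [12] would reduce the power of $\ln N$, but it is not needed here.

### 4.3 Equal energy levels

With equal batteries, the exponent is smaller and no logarithm is lost.

**Theorem 4.** *If $E_1=\dots=E_N$, then $\gamma^*\le CnN^{1/4}$ for every graph satisfying Assumption 1 and all $\beta,T>0$.*

*Proof.* Take $E_i=1$. Let $\mathcal B=\{g:\Gamma_i(g)\le1\text{ for all }i\}$, and let $d(i,k)=\max_{g\in\mathcal B}(g_i-g_k)\le N$. For $f\in\mathcal K$, (5) gives $|f_i-f_k|\le2\sqrt s+d(i,k)/\sqrt s$. Optimizing over $s$, and using (6) with $s=N^{-1/2}$, yields
$$(f_i-f_k)^2\le8d(i,k),\qquad\Gamma_i(f)\le10\sqrt N. \tag{12}$$

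Put $\eta=(\ln N)/32$. Any random variable with $|X|\le\eta$ satisfies
$$|\ln\mathbb Ee^X|\le e^\eta\,\mathbb E|X|, \tag{13}$$
because $\mathbb EX\le\ln\mathbb Ee^X\le\mathbb E(e^X-1)$.

1) *Smoothed distances.* Choose $g^{kl}\in\mathcal B$ with $g^{kl}_k=0$ and $g^{kl}_l=d(l,k)$, and define
$$h^k_i=\eta^{-1}\ln\sum_l\exp(\eta g_i^{kl}).$$
Then $d(i,k)\le h_i^k\le d(i,k)+32$, and $|h_i^k-h_j^k|\le1$ on edges. Fix $i$, draw $l$ with probability proportional to $\exp(\eta g_i^{kl})$, and apply (13) to $X=\eta(g_j^{kl}-g_i^{kl})$. Squaring and summing over $j\in\mathcal N_i$ gives $\Gamma_i(h^k)\le e^{2\eta}$.

2) *Averaging operators.* For $t\ge1$, let $\pi_i$ be the probability vector with $\pi_i(k)\propto\exp(-\eta h_i^k/t)$. Write $\mathbb E_i$ for expectation over $k\sim\pi_i$, and set $(R_tf)_i=\mathbb E_if_k$. The entropy of $\pi_i$ is at most $\ln N$, and $h^i_i\le32$. Hence $\mathbb E_ih_i^k\le32t+32\le64t$. By (12),
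$$\big((R_tf)_i-f_i\big)^2\le\mathbb E_i(f_k-f_i)^2\le512\,t. \tag{14}$$

For $j\in\mathcal N_i$, one has $\pi_j(k)=\pi_i(k)e^{y_k}$, where
$$y_k=X_k-\ln\mathbb E_ie^{X},\qquad X_k=\eta(h_i^k-h_j^k)/t.$$
Here $|X_k|\le\eta$ and $|y_k|\le2\eta$. By (13),
$$\mathbb E_i(e^{y}-1)^2\le e^{4\eta}\,\mathbb E_iy^2\le4e^{6\eta}\,\mathbb E_iX^2.$$
Also, $(R_tf)_j-(R_tf)_i=\mathbb E_i[(e^{y_k}-1)(f_k-f_i)]$. Apply the Cauchy–Schwarz inequality with (14), and sum over $j\in\mathcal N_i$. This gives
$$\Gamma_i(R_tf)\le512t\cdot4e^{6\eta}\cdot\frac{\eta^2e^{2\eta}}{t^2}=\frac{2N^{1/4}\ln^2N}t. \tag{15}$$

3) *The trajectory.* First move from $f$ to $R_1f$ in time $N^{-1/4}$. By (7), (12), (14) and (15), this costs each agent $O(N^{1/4})$.

Let $L=\lceil\log_2N\rceil$. For $k=1,\dots,L$, move from $R_{2^{k-1}}f$ to $R_{2^k}f$ in time $2^kN^{-1/8}$. Then move to $f_1\mathbf1$ in time $2^LN^{-1/8}$ and remain there. By the same estimates, each of these $L+1$ transitions costs $O(N^{1/8}\ln^2N)$. The total is $O(N^{1/4})$, and Lemma 3 applies. ∎

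## 5 Examples

The following analytic examples show which features cause the loss. In each, $(u^*,v^*)$ witnesses the feasibility of the initial state, and agent $1$ has the smallest battery.

**Example 1 (one shared battery).** Suppose only $\sum_iJ_i$ is constrained. The minimizer of this quadratic cost under the terminal condition is linear in $x(0)$, so linear laws lose nothing.

**Example 2 (no resistance).** Let $\beta=0$. Agent $1$ applies no input, and agent $i$ applies the minimum-energy input that brings $x_i-x_1$ to zero at time $T$. This law is linear, and $J_i\le\|u_i^*-u_1^*\|_2^2\le4E_i$.

**Example 3 (start from rest).** Let $\beta=2$ and $v(0)=0$. The law of Example 2 gives $v_i=-6t(T-t)T^{-3}(p_i(0)-p_1(0))$. Its resistance cost is $6\Gamma_i(p(0))/(5T)$, and $\Gamma_i(p(0))\le T\int_0^T\Gamma_i(v^*)dt\le TE_i$. Hence $J_i\le26E_i/5$ on every graph.

**Example 4 (a nonlinear distributed law).** Consider the star with center $c$, equal energies $E$ and $\beta=2$. The center applies no input, and leaf $j$ measures only $x_j(0)-x_c(0)$. The leaf considers all relative velocities $z$ that remove this relative state at time $T$ with $\|\dot z\|_2^2\le4E$, and follows the one with least $\|z\|_2$.

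Since $v_j^*-v_c^*$ is a candidate, $J_j\le5E$ and $J_c\le E$. Thus a nonlinear law with one-hop information achieves the factor $5$. On the same network, with $\tau\ge1$, every linear law with full information needs a factor of order $N^{1/4}$.

## 6 Conclusions

Individual batteries and velocity-mismatch resistance together impose a polynomial energy penalty on linear formation control. In fixed spatial dimension, the worst-case penalty is $\Theta(N^{1/4})$ for equal batteries and $\tau\ge1$. It is $N^{1/3}$ up to logarithmic factors for polynomially bounded battery ratios and $\tau\ge N^{1/3}$. A design that meets the feasibility limit of the model of [1] within a constant factor on all networks must therefore be nonlinear.

The constants have not been optimized, and the bounds are meant for large networks. Three questions remain open: whether the logarithms in Theorem 3 are needed, what the exponent is for unequal batteries and bounded $\tau$, and whether memoryless distributed linear feedback can attain the upper bounds.
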